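# Stochastic Generalized Lotka–Volterra Model without Ergodicity, with an Application to Testing Self-Limitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference for the stochastic generalized Lotka–Volterra (SGLV) model is justified by ergodicity, which is usually obtained by assuming that every species limits its own growth. Yet absence of self-limitation is one of the hypotheses that the fitted model is used to test. We ask how the estimator behaves when the assumption fails. For every interaction matrix, we bound the standard errors by the total self-limitation along the observed path, with a sharp constant. Removing self-limitation can therefore make estimation faster: in conservative communities with weak noise, the error after time $T$ is $O_p(T^{-1}\log T)$ instead of $O_p(T^{-1/2})$. For the classical predator–prey system with noise of any strength, the rate is exactly $T$, and we find the limit law. The Wald statistics of the two cross-interactions remain asymptotically standard normal. That of the predator's self-limitation never does, and the asymptotic size of the nominal 5% test can exceed 45%.

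## 1 Introduction

Microbial time series are often analysed by fitting a generalized Lotka–Volterra model and reading its interaction matrix $A=(a_{kl})$ as the structure of the community. The off-diagonal entries describe how taxa affect one another. The diagonal entries describe self-limitation, whose detection is an old problem in ecology (Dennis and Taper, 1994).

Xu et al. (2020) proved that an approximate maximum likelihood estimator in the SGLV model is asymptotically normal at rate $T^{1/2}$. They describe ergodicity as essential to this theory, and derive it from conditions that force every $a_{kk}$ to be negative. Their data analysis then uses the normal limit to reject $a_{kk}=0$, a hypothesis under which those conditions fail. This raises the question we study: *what does the estimator do when the species do not limit themselves and there is no stationary distribution?*

Much more is known about when the model is ergodic (Hening and Nguyen, 2018; Ramirez Osorio, 2026), and about inference in ergodic or stationary regimes (Ganguly, 2024; Pilipovic et al., 2024; Capitán et al., 2026). Without ergodicity, the approach of Lai and Wei (1982) gives consistency once a lower bound on the observed information is available, but does not supply that bound. For the predator–prey system without self-limitation, Arnold et al. (1979) showed that noise precludes a stationary solution. Khasminskii and Klebaner (2001) obtained an averaged description as the noise tends to zero, and Hening and Strickler (2019) studied large oscillations caused by random switching. We know of no asymptotic theory for the estimator in this system.

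We make three contributions. First, we prove a lower bound on the observed information that holds for all parameter values. Its proof combines a form of the integral fluctuation theorem (Seifert, 2005; Chetrite and Gawędzki, 2008) with the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Second, we deduce error bounds for all competitive systems, and a nearly optimal rate for conservative systems with weak noise. Third, we obtain the exact limit law in the predator–prey system, under the same sampling condition as Xu et al. (2020). It plays the role that the distribution of Dickey and Fuller (1979) plays for linear autoregression.

Section 2 describes the model, its solutions and the estimators. Section 3 contains the asymptotic theory, Section 4 applies it to the test for self-limitation, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Methodology

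Write $x(t)$ for the vector of $N$ abundances, $u_k=\log x_k$, and $z=(1,x_1,\dots,x_N)^{\mathrm T}$. Coordinates of $z$ are indexed by $0,\dots,N$, with unit vectors $e_0,\dots,e_N$. We put $a^+=\max(a,0)$, $a^-=(-a)^+$ and $\|v\|_H^2=v^{\mathrm T}Hv$. Convergence in law is denoted by $\Rightarrow$. Gamma variables have unit scale. The positive constants $c,C$ may vary.

### 2.1 Model

The SGLV model is
$$
dx_k=x_k\Big(r_k+\sum_{l=1}^Na_{kl}x_l\Big)dt+\sigma_kx_k\,dB_k,\qquad k=1,\dots,N,
$$
where $x_k(0)>0$, $\sigma_k>0$, and the $B_k$ are independent Brownian motions. With $R_k=r_k-\sigma_k^2/2$ and $\sigma=\operatorname{diag}(\sigma_k)$, it becomes
$$
du=(R+Ax)\,dt+\sigma\,dB. \tag{1}
$$
The solution is unique up to its explosion time. Define
$$
Y_k(T)=\int_0^Tx_k\,dt,\qquad G_T=\int_0^Tzz^{\mathrm T}dt,\qquad S_k(T)=\int_0^Tz\,dB_k,
$$
$$
D_T=-\sum_ka_{kk}Y_k(T),\qquad \Lambda_T=\log\operatorname{tr}G_T .
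$$
The matrix $G_T$ is almost surely positive definite, because every nonconstant affine function of $x$ has positive quadratic variation. The quantity $D_T$ is the total self-limitation along the path. The flow of (1) multiplies volumes by $e^{-D_T}$.

### 2.2 Solution Properties without Stationarity

We use three conditions, none of which requires self-limitation.

**Assumption 1.** The matrix $A$ is invertible, $x^*=-A^{-1}r$ has positive entries, and there are $c_k>0$ such that $\sum_{k,l}c_ka_{kl}y_ky_l\le0$ for all $y\in\mathbb R^N$.

**Assumption 2.** With $\tilde x=-A^{-1}R$ and $\kappa=\frac12\sum_kc_k\sigma_k^2x_k^*$,
$$
\tilde x_l>\kappa\max_k\frac{\{(A^{-1})_{lk}\}^+}{c_kx_k^*},\qquad l=1,\dots,N.
$$

**Assumption 3.** $N=2$, $a_{11}=a_{22}=0$, $a_{12}<0<a_{21}$ and $R_1>0>R_2$.

Given Assumption 1, Assumption 2 holds whenever the noise is weak enough. If Assumption 1 holds and $A$ has zero diagonal, then $c_ka_{kl}=-c_la_{lk}$. These are Volterra's conservative communities, which exist for every even $N$. Assumption 3 describes the classical predator–prey system and is used on its own.

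The first proposition needs no assumption. In it, and in Theorem 1 and Corollary 1, almost sure bounds hold as $T\to\infty$ along any deterministic sequence $T_j\ge j$, with random finite constants. Passing to subsequences gives the corresponding $O_p$ bounds for unrestricted $T$.

**Proposition 1.** *For every $(r,A,\sigma)$, almost surely on the event of no explosion,*
$$
\Big\{\sum_k\sigma_k^2\,Y_k(T)^2\,(G_T^{-1})_{kk}\Big\}^{1/2}\le(2D_T^+)^{1/2}+O(\Lambda_T^{1/2}), \tag{2}
$$
*and $\|S_k(T)\|^2_{G_T^{-1}}=O(\Lambda_T)$ for each $k$.*

The constant 2 cannot be lowered. For independent ergodic logistic species, the stationary variance of $x_k$ is $\sigma_k^2\tilde x_k/(2|a_{kk}|)$, so the ratio of the two sides of (2) tends to one.

**Proposition 2.** *Under Assumption 1 there is no explosion, $Y_l(T)=O_p(T)$ and $\operatorname{tr}G_T=O_p(T^2)$. If Assumption 2 also holds, then $T/Y_l(T)=O_p(1)$ for every $l$.*

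Under Assumption 3, put
$$
\alpha=R_1,\qquad \beta=-R_2,\qquad \nu_1=2\alpha/\sigma_1^2,\qquad \nu_2=2\beta/\sigma_2^2,
$$
and choose units of abundance so that $a_{21}=-a_{12}=1$. Let $\Gamma_L=\{u_1=0,\ u_2\le-L\}$. Let $\tau_0$ be the first visit to $\Gamma_1$. After $\tau_n$, wait until $u_2=0$, and let $\tau_{n+1}$ be the next visit to $\Gamma_1$. We call $[\tau_n,\tau_{n+1}]$ the $n$th *cycle* and $L_n=-u_2(\tau_n)$ its *depth*.

For independent gamma variables $\gamma,\gamma'$ with shapes $\nu_1+1,\nu_2$, set
$$
\rho=\frac{\nu_2\gamma}{\nu_1\gamma'},\qquad \mu=\mathbb E\log\rho=\psi(\nu_1+1)-\psi(\nu_2)+\log\frac{\nu_2}{\nu_1},
$$
where $\psi$ is the digamma function. Since $\mathbb E\rho^{-1}=1$, Jensen's inequality gives $\mu>0$ and $\mathbb E\rho^{-1/2}<1$.

**Proposition 3.** *Under Assumption 3 there is no explosion and all $\tau_n$ are finite. On an enlarged probability space there are independent copies $\rho_0,\rho_1,\dots$ of $\rho$ and a random $\Xi\in(0,\infty)$ such that, almost surely,*
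$$
L_n=\Xi\,\rho_0\cdots\rho_{n-1}\{1+O(e^{-cn})\},\qquad \beta(\tau_{n+1}-\tau_n)=L_{n+1}\{1+O(e^{-cn})\}.
$$

### 2.3 Parameter Estimation

Let $\vartheta_k=(R_k,a_{k1},\dots,a_{kN})^{\mathrm T}$. A continuous record determines $\sigma$, and the maximum likelihood estimator is
$$
\hat\vartheta_k=G_T^{-1}\int_0^Tz\,du_k=\vartheta_k+\sigma_kG_T^{-1}S_k(T). \tag{3}
$$
The Wald statistic of $a_{kl}$ is
$$
W_{kl}=\frac{\hat a_{kl}-a_{kl}}{\sigma_k\{(G_T^{-1})_{ll}\}^{1/2}} .
$$

Suppose instead that $x$ is observed at deterministic times $0=t_0<\dots<t_{n_T}=T$, with gaps $\Delta_i=t_{i+1}-t_i\le\Delta_{\max}$. Put $\bar z(t)=z(t_i)$ on $[t_i,t_{i+1})$ and $\bar G_T=\int_0^T\bar z\bar z^{\mathrm T}dt$. The approximate maximum likelihood estimator of Xu et al. (2020) maximizes the Euler likelihood of (1), which gives
$$
\hat\vartheta_k^{\Delta}=\bar G_T^{-1}\int_0^T\bar z\,du_k,\qquad
\hat\sigma_k^2=\frac1{n_T}\sum_i\frac{\{u_k(t_{i+1})-u_k(t_i)-\Delta_i\,z(t_i)^{\mathrm T}\hat\vartheta_k^\Delta\}^2}{\Delta_i}.
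$$
Its Wald statistics use $\hat\sigma_k$ and $\bar G_T$.

## 3 Asymptotic Theory

We begin with an error bound for arbitrary parameters.

**Theorem 1.** *Let $\varepsilon_T=(\Lambda_TD_T^+)^{1/2}+\Lambda_T$. For every $(r,A,\sigma)$, almost surely on the event of no explosion, the estimator (3) satisfies*
$$
\hat a_{kl}-a_{kl}=O\Big(\frac{\varepsilon_T}{Y_l(T)}\Big),\qquad
\hat R_k-R_k=\frac{\sigma_kB_k(T)}T+O\Big(\frac{\varepsilon_T}T\Big).
$$

**Corollary 1.**

*(i) If all $a_{kl}\le0$ and all $a_{kk}<0$, then $\hat R_k-R_k$ and $T^{-1}Y_l(T)(\hat a_{kl}-a_{kl})$ are almost surely $O\{(T^{-1}\log T)^{1/2}\}$.*

*(ii) Under Assumptions 1 and 2, $\hat A-A=O_p\{(T^{-1}\log T)^{1/2}\}$.*

*(iii) Under Assumptions 1 and 2, if $A$ has zero diagonal, then*
$$
\hat A-A=O_p(T^{-1}\log T),\qquad T^{1/2}(\hat R-R)\Rightarrow N(0,\sigma^2).
$$

**Remark 1.** Part (i) allows extinction, multistability and heteroclinic cycles. The rate in (iii) is optimal up to the logarithm. Indeed, $\operatorname{tr}G_T=O_p(T^2)$, so changing $A$ by $o(T^{-1})$ gives a likelihood ratio that tends to one in probability.

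We now define the limit law under Assumption 3. Extend $\gamma,\gamma'$ to independent pairs $(\gamma,J)$ and $(\gamma',J')$, where
$$
\mathbb E\big(e^{-\lambda^2J/2}\mid\gamma\big)=\Big(\frac{\lambda}{\sinh\lambda}\Big)^{1+\nu_1}e^{-\gamma(\lambda\coth\lambda-1)}, \tag{4}
$$
and $(\gamma',J')$ satisfies the same formula with $\nu_2$. Take independent copies indexed by $j\ge1$; the index counts cycles backwards from time $T$. Put $\ell_0=1$, $\ell_j=(\rho_1\cdots\rho_j)^{-1}$, $\Sigma=\sum_{j\ge1}\ell_j$, and
$$
\begin{aligned}
\mathcal S_1&=\sum_{j\ge1}\ell_j(\gamma_j-\nu_1-1), &\mathcal G_1&=\sum_{j\ge1}\ell_j^2J_j,\\
\mathcal S_2&=\sum_{j\ge1}\ell_{j-1}(\nu_2-1-\gamma_j'), &\mathcal G_2&=\sum_{j\ge1}\ell_{j-1}^2J_j'.
\end{aligned}
$$
The series converge because $\mathbb E\rho^{-1/2}<1$. Let $U$ be an independent uniform variable on $(0,1)$, and define
$$
d\mathbb P^*=\frac{d\mathbb P}{\mu(\Sigma+U)} .
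$$
This is a probability measure. Indeed, $\Sigma=(1+\Sigma')/\rho_1$ with $\Sigma'$ distributed as $\Sigma$, so $\mathbb E\log(1+1/\Sigma)=\mu$. Under $\mathbb P^*$, set
$$
\mathcal W_{ll}=\frac{\mathcal S_l}{\mathcal G_l^{1/2}},\qquad
\mathcal I_l=\frac{\sigma_l\,\tilde x_l\,\mathcal G_l^{1/2}}{2(\Sigma+U)},
$$
where again $\tilde x=-A^{-1}R$. Let $\mathcal W_{12},\mathcal W_{21}$ be standard normal, independent of each other and of everything else.

**Assumption 4.** $T\to\infty$ and $T\Delta_{\max}\to0$.

**Theorem 2.** *Under Assumption 3, for every initial value, jointly in $k,l\in\{1,2\}$ as $T\to\infty$,*
$$
T(\hat a_{kl}-a_{kl})\Rightarrow\frac{\sigma_k\mathcal W_{kl}}{\mathcal I_l},\qquad W_{kl}\Rightarrow\mathcal W_{kl}.
$$
*Also $T^{1/2}(\hat R-R)\Rightarrow N(0,\sigma^2)$. Under Assumption 4, the same limits hold for the approximate maximum likelihood estimator, and $\hat\sigma_k\to\sigma_k$ in probability.*

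**Remark 2.** The usual confidence intervals for $a_{12}$ and $a_{21}$ thus remain valid. Their length is of order $T^{-1}$ and stays random in the limit. The laws of the $\mathcal W_{kl}$ depend only on $\nu_1$ and $\nu_2$, both of which are estimated consistently.

## 4 Application to Testing Self-Limitation

Under Assumption 3, $W_{22}$ is the usual statistic for testing whether the predator limits itself, and the null hypothesis is true.

**Theorem 3.**

*(i) The variable $\mathcal W_{22}$ is not standard normal for any $\nu_1,\nu_2$. If $\nu_2\le1$, it is almost surely negative. If $\nu_2>1$, then*
$$
\limsup_{y\to\infty}y^{-2}\log\mathbb P^*(\mathcal W_{22}>y)\le-\frac12\Big(\frac{\nu_2}{\nu_2-1}\Big)^2 .
$$

*(ii) As $\nu_2\to0$ with $\nu_1$ fixed, $\mathcal W_{22}\Rightarrow-\pi/(2\mathcal K)$, where $\mathcal K$ has the Kolmogorov distribution. That is, for $y>0$,*
$$
\mathbb P^*(\mathcal W_{22}<-y)\to\sum_{n\in\mathbb Z}(-1)^ne^{-n^2\pi^2/(2y^2)} .
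$$

**Remark 3.** If $2|R_2|\le\sigma_2^2$, the fitted model assigns self-limitation to the predator with probability tending to one, although there is none. At $y=1.96$ the sum in (ii) is approximately $0.458$. Hence, when $|R_2|/\sigma_2^2$ is small, the nominal 5% test reports significant self-limitation more than 45% of the time in long records. This does not show that the empirical conclusion of Xu et al. (2020) is wrong, but it shows that normal critical values cannot be assumed under this null hypothesis.

## 5 Conclusion

Ergodicity is not needed to estimate the SGLV model. The error is controlled by the observed abundances and the total self-limitation. Without self-limitation the estimator can converge much faster than $T^{-1/2}$, while the normal approximation for a diagonal entry can fail.

Several questions remain. For general $N$, our bounds assume continuous observation, and we have not removed the logarithm or Assumption 2 from Corollary 1(iii). The limit law is proved for two species only. In a larger conservative community one outbreak can pass through several trophic levels, and the ratios of successive depths need not be asymptotically independent.

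## Appendix A. Proof of Propositions

**Lemma 1.** *Let $b,w$ be smooth vector fields on $\mathbb R^N$. Let $du=b(u)dt+\sigma\,dB$ have explosion time $\zeta$, where $u(0)$ is independent of $B$ and has density $p$. For every probability density $g$ and deterministic $T$,*
$$
\mathbb E\Big[1_{\zeta>T}\frac{g(u(T))}{p(u(0))}\exp\Big\{\int_0^Tw^{\mathrm T}dB-\frac12\int_0^T\|w\|^2dt+\int_0^T\operatorname{div}(b+\sigma w)\,dt\Big\}\Big]\le1 .
$$

*Proof.* Apply Girsanov's theorem up to the exit time from a ball, and let the radius increase. This removes the first two terms of the exponent and changes the drift to $b+\sigma w$. Now fix the Brownian path. The equation becomes an ordinary differential equation for $u-\sigma B$. Its time-$T$ map $\phi:u(0)\mapsto u(T)$ is injective and smooth on the open set of initial values that survive to $T$. By Liouville's formula its Jacobian is $\exp\int_0^T\operatorname{div}(b+\sigma w)\,dt$. Integrating over $u(0)$ therefore gives at most $\int g(\phi)\det D\phi\le1$. ∎

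**Proof of Proposition 1.** Given no explosion by time 1, $u(1)$ has a density $p$, by Girsanov's theorem. Let primes denote the integrals defining $G,S_k,Y_k,D$ taken over $[1,T]$. Apply Lemma 1 on this interval, with $g(u)\propto(1+\|u\|)^{-N-1}$ and $w_k=v_k^{\mathrm T}z$, where $v_k\in\mathbb R^{N+1}$. The exponent is
$$
\sum_k\Big\{v_k^{\mathrm T}(S_k'+\sigma_kY_k'e_k)-\tfrac12v_k^{\mathrm T}G'v_k\Big\}-D' .
$$
Fix a positive integer $m$, put $H=G'+I/m$, and integrate each $v_k$ against $N(0,mI)$. We obtain
$$
\mathbb E\Big[1_{\zeta>T}\frac{g(u(T))}{p(u(1))}\det(I+mG')^{-N/2}\exp\Big\{\frac12\sum_k\|S_k'+\sigma_kY_k'e_k\|_{H^{-1}}^2-D'\Big\}\Big]\le1 .
$$
By Markov's inequality and Borel–Cantelli, the variable in brackets is eventually at most $T^2$ along $T_j$. Equation (1) gives $\|u(T)\|=O(\operatorname{tr}G_T)$. Thus $-\log g(u(T))$, $\log\det(I+mG')$ and $\log T$ are all $O(\Lambda_T)$, and
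$$
\sum_k\|S_k'+\sigma_kY_k'e_k\|_{H^{-1}}^2\le2D'+O(\Lambda_T).
$$
The same integration applied to the supermartingale $\exp(v^{\mathrm T}S_k'-v^{\mathrm T}G'v/2)$ gives $\|S_k'\|_{H^{-1}}^2=O(\Lambda_T)$.

Almost surely both bounds hold for every $m$. Choose $m$ with $I/m\preceq G_1$. Then $H\preceq G_T$, so both bounds hold with $G_T$ in place of $H$. The contributions from $[0,1]$ are $O(1)$, since $G_T^{-1}\preceq G_1^{-1}$. The triangle inequality gives (2). ∎

**Proof of Proposition 2.** Volterra's function
$$
V=\sum_kc_k\{x_k-x_k^*-x_k^*\log(x_k/x_k^*)\}
$$
is nonnegative and at least $c(\|x\|+\|u\|)-C$. Its drift is
$$
\sum_{k,l}c_ka_{kl}(x_k-x_k^*)(x_l-x_l^*)+\kappa\le\kappa .
$$
Stopping gives $\mathbb P(\sup_{t\le T}V\ge K)\le\{V(0)+\kappa T\}/K$. Hence there is no explosion, and $\sup_{t\le T}(\|x\|+\|u\|)=O_p(T)$. Integrating (1),
$$
Y(t)=\tilde x\,t+A^{-1}\{u(t)-u(0)-\sigma B(t)\}. \tag{5}
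$$
So $Y(T)=O_p(T)$, and $\int_0^Tx_l^2\,dt\le Y_l(T)\sup_{t\le T}x_l=O_p(T^2)$.

Choose $\kappa'>\kappa$ such that Assumption 2 still holds with $\kappa'$. For $\delta\in(0,1)$, let $\tau=\inf\{t\ge\delta T:V(t)\le\kappa't\}$. Then $V(\tau\wedge T)\ge\kappa'(\tau\wedge T-\delta T)$, and stopping gives
$$
(\kappa'-\kappa)\,\mathbb E(\tau\wedge T)\le V(0)+\kappa'\delta T .
$$
Thus $\mathbb P(\tau>T)\le C\delta+o(1)$, with $C$ independent of $\delta$. On $\{\tau\le T\}$ we have $u_k(\tau)^+=O(\log T)$ and $\sum_kc_kx_k^*u_k(\tau)^-\le\kappa'\tau+C$. By (5) and the choice of $\kappa'$,
$$
Y_l(T)\ge Y_l(\tau)\ge c\,\delta T-O_p(T^{1/2})
$$
on this event. As $\delta$ is arbitrary, $T/Y_l(T)=O_p(1)$. ∎

For the rest of this appendix, Assumption 3 holds, so that
$$
u_1(t)=u_1(0)+\alpha t-Y_2(t)+\sigma_1B_1(t),\qquad
u_2(t)=u_2(0)-\beta t+Y_1(t)+\sigma_2B_2(t). \tag{6}
$$
The total abundance $X=x_1+x_2$ satisfies
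$$
dX=\sum_kx_k(r_k\,dt+\sigma_k\,dB_k). \tag{7}
$$

**Lemma 2.** *There is no explosion, and $u$ almost surely visits $\Gamma_L$ for every $L$.*

*Proof.* Let $\bar r=\max(r_1,r_2)>0$. By (7), $e^{-\bar rt}X$ is a nonnegative local supermartingale, hence almost surely bounded. With (6), this excludes explosion and gives $Y_1(t)\le\{\bar r+\beta+o(1)\}t$.

Put $K=8(\bar r+\alpha+\beta)$, and suppose that $X\ge K$ at all large times. The bound on $Y_1$ forces $x_2\ge K/2$ on at least half of $[0,t]$ for large $t$, so $Y_2(t)\ge2\alpha t$. Then $u_1\to-\infty$ at least linearly, $Y_1$ is bounded, and $u_2\to-\infty$. This contradicts $X\ge K$. So $\{X\le K\}$ is visited at arbitrarily large times. By the strong Markov property, it suffices to bound the probability of reaching $\Gamma_L$ from below, uniformly on this set.

We may assume $e^{-L}\le\alpha/2$. Fix $M>L$. If $\sup_{t\le1}\sigma_1B_1(t)\le1$ and $B_1(1),B_2(1)$ are sufficiently negative, then (6) carries every point of $\{X\le K\}$ into $\{u_1,u_2\le-M\}$ at time 1. This event has positive probability.

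Restart there, and stop when $u_1=0$ or $u_2=-L$. Until then $u_1$ has drift at least $\alpha/2$, so the stopping time is finite. Also $x_1\le1$ has drift at least $\alpha x_1/2$, so $\mathbb EY_1\le2/\alpha$ at the stopping time. Since
$$
u_2\le-M+Y_1+\sup_t\{\sigma_2B_2(t)-\beta t\},
$$
the process stops on $\Gamma_L$ with probability at least $1/2$ when $M$ is large. ∎

We use three facts about squared Bessel processes, written BESQ. They are found in Pitman and Yor (1982), Dufresne (1990), Revuz and Yor (1999, Chapter XI), and Göing-Jaeschke and Yor (2003).

* **(B1)** If $\xi(t)=\xi(0)e^{at+sB(t)}$, then $4\xi/s^2$, run in the clock $\int\xi\,dt$, is BESQ of dimension $2+4a/s^2$, up to its first zero (Lamperti's relation).
* **(B2)** Let $\nu>0$. BESQ of dimension $2-2\nu$ started at $y$ first hits zero at a time distributed as $y/(2\gamma')$, with $\gamma'$ gamma of shape $\nu$. Given that time, the path is a BESQ bridge of dimension $2+2\nu$ from $y$ to $0$.
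* **(B3)** BESQ of dimension $2+2\nu$ started at $0$ has value $2\gamma$ at time 1, with $\gamma$ gamma of shape $1+\nu$. The integral of the unit-length bridge of this dimension between $0$ and $2\gamma$, in either direction, has transform (4) with $\nu$ in place of $\nu_1$.

A *mark* is a vector $\mathsf M=(\gamma,J,\gamma',J',\chi,\chi')$, where the first four entries are as in Section 3 and $\chi,\chi'$ are further independent standard normals. With $b=\sigma_1/2$ and $b'=\sigma_2\alpha\rho/(2\beta)$, put
$$
\mathsf g(\mathsf M)=\begin{pmatrix}b^2J&0\\0&b'^2J'\end{pmatrix},\qquad
\mathsf s(\mathsf M)=\begin{pmatrix}b(\gamma-\nu_1-1)&b'\sqrt{J'}\,\chi'\\ b\sqrt J\,\chi&b'(\nu_2-1-\gamma')\end{pmatrix}.
$$

**Lemma 3.** *Let $u(0)=(0,-L)$ with $L\ge1$. There is a mark $\mathsf M$, measurable in $(L,B)$, with the following property. For some $c>0$ and all large $L$, outside an event of probability at most $L^{-c}$, we have $\tau_1<\infty$, $L_1\ge L^{1/2}$,*
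$$
|\log L_1-\log(L\rho)|\le L^{-c},\qquad|\beta\tau_1/L_1-1|\le L^{-c}, \tag{8}
$$
*and, for all $t\in[L^{1/2},\tau_1]$,*
$$
\Big\|L^{-2}\int_0^txx^{\mathrm T}ds-\mathsf g(\mathsf M)\Big\|+\Big\|L^{-1}\int_0^tdB\,x^{\mathrm T}-\mathsf s(\mathsf M)\Big\|\le L^{-c}. \tag{9}
$$

*Proof.* The prey grows freely until its cumulative abundance reaches $L$. Its mass then passes almost instantly to the predator, which declines freely. We first define this idealized path and then compare the solution with it.

*Step 1: the mark.* Let
$$
\xi(t)=e^{\alpha t+\sigma_1B_1(t)},\qquad \theta=\inf\Big\{t:\int_0^t\xi=L\Big\},\qquad P=\xi(\theta),
$$
$$
\eta(t)=Pe^{-\beta(t-\theta)+\sigma_2\{B_2(t)-B_2(\theta)\}}\quad(t\ge\theta),\qquad Q=\int_\theta^\infty\eta .
$$
The idealized path is $x^\circ=(\xi1_{t\le\theta},\ \eta1_{t>\theta})^{\mathrm T}$.

By (B1), $Z=4\xi/(\sigma_1^2L)$, run in the clock $L^{-1}\int\xi$, is BESQ of dimension $2+2\nu_1$. Let $Z^0$ solve the same equation from $0$ with the same driving noise. By comparison, $Z\ge Z^0$, and $\mathbb E\{Z(s)-Z^0(s)\}=4/(\sigma_1^2L)$. Define
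$$
\gamma=\frac{Z^0(1)}2,\quad J=\int_0^1Z^0,\quad \gamma'=\frac{2P}{\sigma_2^2Q},\quad J'=\frac{4\int_\theta^\infty\eta^2}{\sigma_2^2Q^2},
$$
$$
\chi=\frac{\int_0^\theta\xi\,dB_2}{(\int_0^\theta\xi^2)^{1/2}},\qquad
\chi'=\frac{\int_\theta^\infty\eta\,dB_1}{(\int_\theta^\infty\eta^2)^{1/2}} .
$$
The first four entries have the required law by (B1)–(B3), scaling, and the strong Markov property at $\theta$. Now interchange the increments of $B_1$ and $B_2$ after $\theta$. The result is a planar Brownian motion whose first coordinate determines $x^\circ$ and those four entries. The variables $\chi,\chi'$ are normalized integrals against its second coordinate over disjoint intervals. So $\mathsf M$ is a mark.

The time change gives
$$
P=\frac{\sigma_1^2LZ(1)}4,\qquad \int_0^\theta\xi^2=\frac{\sigma_1^2L^2}4\int_0^1Z,\qquad \frac{\beta Q}\alpha=L\rho\,\frac{Z(1)}{Z^0(1)} .
$$
Itô's formula gives $\sigma_1\int_0^\theta\xi\,dB_1=P-1-r_1L$ and $\sigma_2\int_\theta^\infty\eta\,dB_2=-P-r_2Q$. Here $r_1=\sigma_1^2(1+\nu_1)/2$ and $r_2=\sigma_2^2(1-\nu_2)/2$. The entries of $\mathsf M$ have all positive moments, and $\gamma,\gamma'$ have some negative moments. By Markov's inequality, outside probability $O(L^{-c})$,
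$$
\frac{\beta Q}{\alpha L\rho}=1+O(L^{-c}),\quad
\frac1{L^2}\int_0^\infty x^\circ x^{\circ\mathrm T}dt=\mathsf g(\mathsf M)+O(L^{-c}),\quad
\frac1L\int_0^\infty dB\,x^{\circ\mathrm T}=\mathsf s(\mathsf M)+O(L^{-c}). \tag{10}
$$

*Step 2: exceptional events.* Put $h=L^{-1/2}$, $\delta=L^{-1/5}$ and $d=L^{1/100}$. By Step 1 and Gaussian tail bounds, outside probability $O(L^{-c})$:

* $L^{0.99}\le P,Q\le L^{1.01}$ and $\int_0^\infty\|x^\circ\|^2\le L^{2.1}$;
* $|\sigma_kB_k(t)|\le(t+d)^{2/3}$ for all $t\ge0$;
* $\sigma_k|B_k(t)-B_k(s)|\le\delta$ whenever $s,t\le d$ and $|t-s|\le3h$.

We work on this event, with $L$ large. Then $h<\theta\le d-1$ and $L^{0.49}\le Ph\le L^{0.51}$. With $t_-=\theta-h$ and $t_+=\theta+2h$, we have $\xi=P\{1+O(\delta)\}$ on $[t_-,t_+]$, and the same holds for $\eta$ on $[\theta,t_+]$. Also $\eta(t)\le e^{-\beta t/2}$ for $t\ge3d$.

*Step 3: growth of the prey.* Since $x_1=\xi e^{-Y_2}\le\xi$, we have $Y_1(t_-)\le L-Ph\{1+o(1)\}$. By (6), $u_2\le-L^{0.4}$ on $[0,t_-]$. Hence $x_1=\xi\{1+O(L^{-2})\}$ there, and $Y_1(t_-)=L-Ph\{1+o(1)\}$.

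*Step 4: transfer to the predator.* On $[t_-,t_+]$ put
$$
y_k=x_k\exp[-R_k(t-t_-)-\sigma_k\{B_k(t)-B_k(t_-)\}]=x_k\{1+O(\delta)\}.
$$
Then $\dot y_1=-y_1x_2<0$ and $\dot y_2=y_2x_1=-\{1+O(\delta)\}\dot y_1$. Therefore $y_1+y_2=P\{1+O(\delta)\}$ throughout the interval.

If $y_1(\theta+h)\ge3P/4$, then $Y_1(\theta+h)\ge L+Ph\{1/2-o(1)\}$. By (6), $u_2(\theta+h)\ge Ph/3$, which contradicts $x_2\le2P$. So $x_2\ge P/6$ on $[\theta+h,t_+]$. It follows that
$$
u_1(t_+)\le-Ph/7,\qquad x_2(t_+)=\eta(t_+)\{1+O(\delta)\}.
$$
In particular, $u_2$ first reaches zero in $(t_-,t_+)$. Since $y_2$ increases, $u_2$ then stays above $-1$ until $t_+$.

*Step 5: decline of the predator.* For $t\ge t_+$,
$$
x_2(t)=\{1+O(\delta)\}\,\eta(t)\,e^{Y_1(t)-Y_1(t_+)} . \tag{11}
$$
On $[t_+,3d]$ we have $u_1\le u_1(t_+)+O(d)\le-L^{0.4}$. Thus $x_2=\eta\{1+O(\delta)\}$ there, and $Y_2(3d)=Q\{1+O(\delta)\}$.

Put $s_\pm=(1\pm L^{-1/10})Q/\alpha$. On $[3d,s_-]$, (6) gives
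$$
u_1\le\alpha s_-+O(Q^{2/3})-Y_2(3d)\le-L^{0.4}.
$$
Let $\tau$ be the first zero of $u_1$ after $t_+$, so $\tau>s_-$. For $3d\le t\le\tau\wedge s_+$ we have $x_1\le1$, and hence
$$
Y_1(t)-Y_1(t_+)\le o(1)+(t-s_-)^+\le o(1)+2L^{-1/10}t .
$$
By (11), $x_2(t)\le e^{-\beta t/3}$ on this interval, so $Y_2(t)=Q\{1+O(\delta)\}$. If $\tau>s_+$, then (6) would give $u_1(s_+)>0$, a contradiction. So $\tau\in[s_-,s_+]$, and (11) gives $-u_2(\tau)=\beta\tau\{1+O(L^{-1/10})\}$. By the end of Step 4, $\tau=\tau_1$. Together with (10), this proves (8) and $L_1\ge L^{1/2}$.

*Step 6: the integrals.* Steps 3–5 give
$$
\int_0^{\tau_1}\|x-x^\circ\|^2\le O(\delta^2)\int_0^\infty\|x^\circ\|^2+O(P^2h+Q)\le L^{1.8},\qquad \int_{3d}^\infty\|x^\circ\|^2\le1 .
$$
Let $t\in[L^{1/2},\tau_1]$. By Cauchy–Schwarz, $\int_0^txx^{\mathrm T}$ differs from $\int_0^\infty x^\circ x^{\circ\mathrm T}$ by $O(L^{1.95})$. A continuous local martingale $M$ started at zero satisfies $\mathbb P(\sup|M|\ge a,\ \langle M\rangle_\infty\le v)\le2e^{-a^2/(2v)}$. So the corresponding stochastic integrals differ by $O(L^{0.95})$, uniformly in $t$, outside probability $O(L^{-1})$. Now (10) gives (9), after decreasing $c$. ∎

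**Proof of Proposition 3.** Call a cycle *good* if the conclusions of Lemma 3 hold for it. By Lemma 2 the process reaches $\Gamma_L$. With probability at least $1-L^{-c}$, it then visits $\{u_2=0\}$ and next enters $\Gamma_1$ at depth at least $L^{1/2}$. This entrance is one of the $\tau_n$. Letting $L\to\infty$ shows that $\sup_nL_n=\infty$ almost surely. In particular, all $\tau_n$ are finite.

The mark in Lemma 3 uses noise beyond the end of the cycle. We therefore draw $\mathsf M_n$, with fresh randomness, from the conditional law of that mark given the path of cycle $n$. Condition on the path up to $\tau_n$ and on the earlier marks. By the strong Markov property, cycle $n$ and $\mathsf M_n$ then have the joint law of Lemma 3 with $L=L_n$. The law of the mark does not depend on $L$, so each $\mathsf M_n$ is independent of this past.

Let $n_0$ be the first index with $L_{n_0}\ge K$. By the strong law of large numbers, the event
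$$
\rho_{n_0}\cdots\rho_{n_0+j-1}\ge K^{-1/2}e^{2j\mu/3}\quad\text{for all }j\ge1
$$
has probability tending to one as $K\to\infty$. On this event, for large $K$, induction and (8) give $L_{n_0+j}\ge K^{1/2}e^{j\mu/3}$ up to and including the first cycle that is not good. The probability that the event holds and such a cycle exists is therefore at most $\sum_{j\ge0}(K^{1/2}e^{j\mu/3})^{-c}$, which tends to zero.

Hence, almost surely, all but finitely many cycles are good and $\liminf n^{-1}\log L_n\ge\mu/3$. The errors in (8) thus decay exponentially. Summing them proves the proposition. ∎

## Appendix B. Proof of Theorems

**Proof of Theorem 1.** By (3) and Cauchy–Schwarz,
$$
|\hat a_{kl}-a_{kl}|\le\sigma_k\{(G_T^{-1})_{ll}\}^{1/2}\|S_k(T)\|_{G_T^{-1}} .
$$
Proposition 1 gives the first bound. Row $0$ of $G_T(\hat\vartheta_k-\vartheta_k)=\sigma_kS_k(T)$ reads
$$
T(\hat R_k-R_k)+\sum_lY_l(T)(\hat a_{kl}-a_{kl})=\sigma_kB_k(T),
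$$
which gives the second. ∎

**Proof of Corollary 1.** In (i), $u_k$ is bounded above by the solution of
$$
dv=\{\max(R_k,1)+a_{kk}e^v\}dt+\sigma_k\,dB_k,\qquad v(0)=u_k(0).
$$
The process $e^v$ is ergodic, with a scaled gamma stationary law. So there is no explosion, and almost surely $D_T=O(T)$ and $\Lambda_T=O(\log T)$. In (ii) and (iii), Proposition 2 gives $D_T=O_p(T)$, $\Lambda_T=O_p(\log T)$ and $T/Y_l(T)=O_p(1)$. In (iii), $D_T=0$. Apply Theorem 1 in each case. ∎

**Proof of Theorem 2.** The statement is equivariant under changes of units. We take $a_{21}=-a_{12}=1$, so that $\tilde x=(\beta,\alpha)^{\mathrm T}$.

*Step 1: a renewal limit.* For independent marks $\mathsf M_1,\mathsf M_2,\dots$, with $\ell_j$ as in Section 3, put
$$
\mathbf w_j=\sum_{i=1}^j\big(\ell_i,\ \ell_i^2\,\mathsf g(\mathsf M_i),\ \ell_i\,\mathsf s(\mathsf M_i)\big),\qquad \mathbf w_\infty=\lim_j\mathbf w_j .
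$$
The first coordinate of $\mathbf w_\infty$ is $\Sigma$. Let $f(v,\mathbf w)$ be continuous, with compact support in $\{0<w^{(1)}<v<w^{(1)}+1\}$, where $w^{(1)}$ is the first coordinate of $\mathbf w$. We claim that, as $y\to\infty$,
$$
\mathbb E\sum_{j\ge1}f(y\ell_j,\mathbf w_j)\to\frac1\mu\,\mathbb E\int f(v,\mathbf w_\infty)\frac{dv}v=\mathbb E^*f(\Sigma+U,\mathbf w_\infty). \tag{12}
$$
The random walk $-\log\ell_j$ is nonlattice, with mean step $\mu>0$. Its number of visits to an interval of fixed length has a geometric tail, uniformly in the position of the interval.

Fix $K$ and replace $\mathbf w_j$ by $\mathbf w_K$. Conditioning on the first $K$ marks and applying the renewal theorem on the line (Feller, 1971, XI.9) gives the limit $\mu^{-1}\mathbb E\int f(v,\mathbf w_K)\,dv/v$. The terms with $j\le K$ vanish as $y\to\infty$. Finally, $\sup_{j\ge K}\|\mathbf w_j-\mathbf w_K\|\to0$ almost surely as $K\to\infty$. By Cauchy–Schwarz and the bound on visits, the replacement error in the remaining terms tends to zero uniformly in $y$. This proves (12).

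*Step 2: the process at time $T$.* Now use the marks attached to the actual cycles in Proposition 3. Put
$$
\mathbf a_n=\Big(\frac{\beta\tau_n}{L_{n+1}},\ \frac1{L_{n+1}^2}\int_0^{\tau_{n+1}}xx^{\mathrm T}dt,\ \frac1{L_{n+1}}\int_0^{\tau_{n+1}}dB\,x^{\mathrm T}\Big).
$$
For fixed $m$, let $\mathbf w^{m,n}$ be $\mathbf w_{n-m+1}$ computed from the reversed sequence $\mathsf M_n,\dots,\mathsf M_m$. Almost surely $\rho_0\cdots\rho_{i-1}=e^{\mu i+o(i)}$, and $\mathsf g(\mathsf M_i),\mathsf s(\mathsf M_i)$ grow subexponentially. By (8), (9) and Proposition 3, cycle $i$ contributes at most $e^{o(n)}e^{-\mu(n-i)-ci}$ to $\|\mathbf a_n-\mathbf w^{m,n}\|$. Hence $\mathbf a_n-\mathbf w^{m,n}\to0$ almost surely.

Compare the two sums
$$
\sum_nf\Big(\frac{\beta T}{L_{n+1}},\mathbf a_n\Big)\quad\text{and}\quad
\sum_{n\ge m}f\Big(\frac{\beta T}{L_m\rho_m\cdots\rho_n},\mathbf w^{m,n}\Big).
$$
By the support condition on $f$, the second has at most one nonzero term. For large $T$, the first can be nonzero only at the index $n(T)$ with $\tau_{n(T)}\le T<\tau_{n(T)+1}$.

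The depth $L_m$ is independent of $\mathsf M_m,\mathsf M_{m+1},\dots$. Reversing the marks in each term and using (12) with $y=\beta T/L_m$, the expectation of the second sum tends to the right side of (12). Moreover, by Proposition 3,
$$
\sup_{n\ge m}|\log L_{n+1}-\log(L_m\rho_m\cdots\rho_n)|\to0\quad\text{almost surely as }m\to\infty .
$$
Let $T\to\infty$ and then $m\to\infty$, using uniform continuity of $f$ in $(\log v,\mathbf w)$. Since $\mathbb P^*$ has total mass one, we obtain
$$
\big(\beta T/L_{n(T)+1},\ \mathbf a_{n(T)}\big)\Rightarrow(\Sigma+U,\mathbf w_\infty)\quad\text{under }\mathbb P^* .
$$

As $U>0$, we have $T-\tau_{n(T)}\ge L_{n(T)}^{1/2}$ with probability tending to one. By (9), we may therefore end the integrals at $T$ instead of $\tau_{n(T)+1}$. Using $\ell_j\rho_j=\ell_{j-1}$, we get, jointly,
$$
T^{-2}\int_0^Txx^{\mathrm T}dt\Rightarrow\operatorname{diag}(\mathcal I_1^2,\mathcal I_2^2),\qquad
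T^{-1}\int_0^Tx_l\,dB_k\Rightarrow\mathcal I_l\mathcal W_{kl}. \tag{13}
$$
Here $\mathcal W_{21}=\mathcal G_1^{-1/2}\sum_j\ell_j\sqrt{J_j}\,\chi_j$ and $\mathcal W_{12}=\mathcal G_2^{-1/2}\sum_j\ell_{j-1}\sqrt{J_j'}\,\chi_j'$. The density of $\mathbb P^*$ does not involve the $\chi_j,\chi_j'$. These two variables are therefore independent standard normals, independent of all the other variables in Section 3.

*Step 3: continuous observation.* Step 2 gives $\tau_{n(T)+1}=O_p(T)$. At that time $u_1=0$ and $u_2<0$, so (6) gives $Y(T)=O_p(T)$. Let $H_T=\operatorname{diag}(T^{1/2},T,T)$. By (13),
$$
H_T^{-1}G_TH_T^{-1}\Rightarrow\operatorname{diag}(1,\mathcal I_1^2,\mathcal I_2^2).
$$
Entry $0$ of $H_T^{-1}S_k(T)$ is $T^{-1/2}B_k(T)$, and the other entries converge by (13). Substitution in (3) proves the stated limits.

*Step 4: discrete observation.* By (7) and (13), $\sup_{t\le T}X=O_p(T)$. The equation for $x_1$ gives
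$$
\int_0^Tx_1x_2\,dt=x_1(0)-x_1(T)+r_1Y_1(T)+\sigma_1\int_0^Tx_1\,dB_1=O_p(T).
$$
So on $[0,T]$ the drift part of each $x_l$ has total variation $O_p(T)$, and its martingale part has bracket $O_p(T^2)$. Write $\bar z=(1,\bar x^{\mathrm T})^{\mathrm T}$. Treating the two parts separately, and stopping the martingale when its bracket reaches a large multiple of $T^2$, we get
$$
\mathcal E_T:=\int_0^T\|x-\bar x\|^2dt=O_p(\Delta_{\max}T^2).
$$
Let $q(t)=t_{i+1}-t$ on $[t_i,t_{i+1})$. Integration by parts and the same bounds give
$$
H_T^{-1}\int_0^T\bar z\,(x_l-\bar x_l)\,dt=\int_0^TH_T^{-1}\bar z\,q\,dx_l=O_p(T\Delta_{\max}).
$$
The estimator satisfies
$$
\bar G_T(\hat\vartheta_k^\Delta-\vartheta_k)=\sigma_k\int_0^T\bar z\,dB_k+\sum_la_{kl}\int_0^T\bar z\,(x_l-\bar x_l)\,dt .
$$
After normalization by $H_T$, the last sum is negligible under Assumption 4. Since $\mathcal E_T=o_p(T^2)$, we may replace $\bar G_T$ by $G_T$ and $\int\bar z\,dB_k$ by $S_k(T)$. The limits are therefore those of Step 3.

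Finally, the residuals defining $\hat\sigma_k^2$ equal $\sigma_k\{B_k(t_{i+1})-B_k(t_i)\}+\epsilon_i$, where
$$
\sum_i\epsilon_i^2/\Delta_i\le C\mathcal E_T+2\|\hat\vartheta_k^\Delta-\vartheta_k\|^2_{\bar G_T}=O_p(\Delta_{\max}T^2+1).
$$
This is $o_p(n_T)$, because $n_T\ge T/\Delta_{\max}$. The law of large numbers gives $\hat\sigma_k^2\to\sigma_k^2$ in probability. ∎

**Proof of Theorem 3.** Write $\nu=\nu_2$. After integrating out $U$, the density of $\mathbb P^*$ is
$$
\mu^{-1}\log(1+1/\Sigma)\le\mu^{-1}\log(1+\rho_1). \tag{14}
$$
It has moments of all orders and depends only on the gamma variables.

(i) If $\nu\le1$, every term of $\mathcal S_2$ is negative. Suppose $\nu>1$, and put $\tilde{\mathcal S}=\sum_j\ell_{j-1}(\nu-\gamma_j')$. Termwise comparison gives $\tilde{\mathcal S}\ge\nu(\nu-1)^{-1}\mathcal S_2$. By (4) and the identity $\lambda+\lambda\coth\lambda=\lambda e^\lambda/\sinh\lambda$, for $\lambda>0$,
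$$
\mathbb E\,e^{\lambda(\nu-\gamma')-\lambda^2J'/2}
=e^{\lambda\nu}\Big(\frac\lambda{\sinh\lambda}\Big)^{1+\nu}(\lambda+\lambda\coth\lambda)^{-\nu}
=\frac\lambda{\sinh\lambda}\le1 .
$$
Since $\ell_{j-1}$ depends only on earlier marks, successive conditioning and Fatou's lemma give
$$
\mathbb E\exp(\lambda\tilde{\mathcal S}-\lambda^2\mathcal G_2/2)\le1 .
$$
Fix $y>1$ and $a>0$, and take $\lambda=y/a$. On the event
$$
\{\tilde{\mathcal S}>y\,\mathcal G_2^{1/2},\ a\le\mathcal G_2^{1/2}\le a(1+1/y)\},
$$
the exponent is at least $(y^2-1)/2$. So this event has probability at most $e^{(1-y^2)/2}$.

The range $[e^{-y^3},e^{y^3}]$ is covered by $O(y^4)$ such intervals. We have $\mathbb E\mathcal G_2^{1/4}<\infty$ because $\mathbb E\rho^{-1/2}<1$, and $\mathbb E\mathcal G_2^{-1}\le\mathbb E(1/J')<\infty$ by (4). Thus $\mathcal G_2^{1/2}$ lies outside this range with probability $O(e^{-cy^3})$. Hence
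$$
\mathbb P(\tilde{\mathcal S}>y\,\mathcal G_2^{1/2})=O(y^4e^{-y^2/2}).
$$
By (14) and Hölder's inequality with exponents tending to one, the same probability under $\mathbb P^*$ is at most $e^{-\{1+o(1)\}y^2/2}$. This proves the tail bound, which excludes the standard normal law.

(ii) As $\nu\to0$, we have $\mu\sim1/\nu$ and $\mathbb E\log^2\gamma'=O(\nu^{-2})$. So the densities (14) are bounded in $L^2(\mathbb P)$, and convergence to zero in $\mathbb P$-probability implies the same under $\mathbb P^*$. Also
$$
\mathbb E\rho^{-1/2}=C\nu^{-1/2}\,\Gamma(\nu+\tfrac12)/\Gamma(\nu)\to0 ,
$$
while $\mathbb E\gamma'=\nu$ and $\mathbb EJ'$ stays bounded. Taking moments of orders $1/2$ and $1/4$ shows that the terms with $j\ge2$ in $\mathcal S_2$ and $\mathcal G_2$ have sums tending to zero in probability. As $\gamma_1'\to0$, it follows that $\mathcal S_2\to-1$ and $\mathcal G_2-J_1'\to0$ in $\mathbb P^*$-probability.

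The density depends only on the gamma variables, so (4) remains valid under $\mathbb P^*$. Therefore $\mathbb E^*e^{-\lambda^2J_1'/2}\to\lambda/\sinh\lambda$. This is the transform of $4\mathcal K^2/\pi^2$, where $\mathbb P(\mathcal K\le s)=\sum_{n\in\mathbb Z}(-1)^ne^{-2n^2s^2}$ (Biane et al., 2001). Hence $\mathcal W_{22}\Rightarrow-\pi/(2\mathcal K)$. ∎
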